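# Exact feasibility and optimal complexity for weakly sharp bilevel convex optimization with inexact lower-level gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a smooth convex function over the $\alpha$-weakly sharp solution set of a composite convex problem in $\mathbb R^n$. The best known methods need $\mathcal O(\epsilon^{-1/2})$ exact gradients of both levels and return an approximately feasible point. We give a method that uses a number of lower-level gradients independent of $\epsilon$, then produces exactly feasible iterates that converge at the single-level accelerated rate. These guarantees survive when every lower-level gradient carries an adversarial error of fixed size $\delta<\alpha/2$, and no method tolerates $\delta\ge\alpha/2$. The errors cost only a one-time batch of proximal steps. Its size is $\mathcal O(n)$ for $\delta\le\alpha/(4\sqrt n)$, and it grows exponentially in $n\delta^2/\alpha^2$ for larger errors, which we prove to be unavoidable. With stochastic lower-level gradients, the number of samples is also independent of $\epsilon$.

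## I. Introduction

We study the simple bilevel problem

$$\min f(x)\quad\text{s.t.}\quad x\in S\triangleq\operatorname*{argmin}_{x\in\mathbb R^n}\{\bar h(x)\triangleq h(x)+\omega(x)\}.\tag{1}$$

Here $f$ and $h$ are convex with $L_f$- and $L_h$-Lipschitz gradients, and $\omega$ is a convex function accessed through its proximal map. The problem models the choice of a preferred solution when the lower level has many. Let $X^*$ and $f^*$ be its solution set and optimal value. Write $\bar h^*=\min\bar h$, and $D=\operatorname{dist}(x_0,X^*)$ for a starting point $x_0$.

Samadi, Burbano and Yousefian [1] proposed R-APM, which applies FISTA [2] to $\bar h+\eta f$. If $S$ is $\alpha$-weakly sharp and $\eta\le\alpha/(2\|\nabla f(x^*)\|)$ for some $x^*\in X^*$, their Theorem 1 gives

$$|f(x_K)-f^*|\le\frac{2(L_f+L_h/\eta)D^2}{(K+1)^2},\qquad \bar h(x_K)-\bar h^*\le\frac{4(L_h+\eta L_f)D^2}{(K+1)^2}.\tag{2}$$

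The exponent in the first bound is optimal, but three limitations remain. Feasibility is only approximate. The lower-level constant $L_h/\eta$ multiplies the upper-level rate. Most importantly, $\nabla h$ must be exact. An arbitrarily small linear perturbation of $h$ can collapse $S$ to a point, and a persistent error of size $\delta$ can leave R-APM with an error of order $\delta/\alpha$ forever (Remark 3). We remove all three limitations without further assumptions on $f$, $h$ or $\omega$.

**Table I.** Gradient counts for accuracy $\epsilon$.

| Reference | Weak sharpness | Lower-level gradients | Calls for $h$ | Calls for $f$ | Infeasibility |
|---|---|---|---|---|---|
| R-APM [1], PB-APG [3] | yes | exact | $\mathcal O(\epsilon^{-1/2})$ | $\mathcal O(\epsilon^{-1/2})$, depends on $L_h/\alpha$ | $\epsilon$ |
| Root finding [5]–[7] (bounds $f-f^*$ from above only) | no | exact | $\tilde{\mathcal O}(\epsilon^{-1/2})$ | $\tilde{\mathcal O}(\epsilon^{-1/2})$ | $\epsilon$ |
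| **This work** | yes | error $\delta<\alpha/2$ | $\mathcal O(1+\sqrt{L_hD/\alpha})$ | $\mathcal O(D\sqrt{L_f/\epsilon})$ | $0$ |

Work after [1] has mainly widened the problem class while keeping exact gradients. Chen et al. [3] treated Hölderian error bounds by penalization, and noted that the penalty parameter drops out of the complexity when $h\equiv0$. Cao et al. [4] gave an accelerated cutting-plane method. Root-finding methods [5]–[7] need no error bound, although two-sided bounds on $f-f^*$ are then out of reach for zero-respecting methods [6]. Strongly convex and nonconvex upper levels are studied in [8]. Song et al. [9] recently sharpened the regularization bounds for error-bound exponents above one. For problems with noise at both levels and no sharpness, [10] uses $\tilde{\mathcal O}(\epsilon^{-2})$ samples.

In single-level optimization, it is known that sharpness allows one to find *a* minimizer despite small persistent errors [11], [12]. Likewise, sample average approximation of a piecewise linear problem recovers a face of the solution set with high probability [13]. Neither suffices for (1), since the upper level may prefer any point of $S$. To our knowledge, no earlier method solves (1) to arbitrary accuracy under persistent adversarial errors. We make two contributions.

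(i) We introduce the calibrated accelerated proximal method (C-APM). From finitely many inexact gradients, it builds the exact projection onto the whole of $S$, at the price of one proximal step per projection. This gives zero infeasibility and $0\le f(x_K)-f^*\le2L_fD^2/(K+1)^2$ (Theorem 1). Stochastic gradients are covered by Proposition 1.

(ii) We prove lower bounds that match the threshold $\alpha/2$, the exponential growth of the number of proximal steps, and the number of lower-level gradients (Theorem 2).

Section II describes the structure of the lower level, and Section III presents the method. Section IV contains the upper and lower bounds. Section V works through an example, and Section VI concludes.

## II. Mathematical preliminaries

### A. Notation

Norms are Euclidean, and $a_+=\max\{a,0\}$. We write $\Pi_C$ for the projection onto a closed convex set $C$, and $P_V$ for the projection onto a subspace $V$. Put

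$$d(x)=\operatorname{dist}(x,S),\qquad V_S=\operatorname{span}(S-S),\qquad m=\dim V_S\le n.$$

With $\operatorname{prox}_\phi[z]=\operatorname{argmin}_y\{\phi(y)+\frac12\|y-z\|^2\}$, a proximal step of length $t>0$ is

$$T_t(z,p)\triangleq\operatorname{prox}_{t\omega}[z-tp].$$

**Lemma 1** ([14, Theorems 6.39 and 10.34]).

(i) For proper closed convex $\phi$ and $t>0$, we have $y=\operatorname{prox}_{t\phi}[z]$ if and only if $z-y\in t\partial\phi(y)$.

(ii) Let $x^*$ minimize the convex $L_f$-smooth function $f$ over a closed convex set $C$. Starting from $y_1=x_0\in\mathbb R^n$ and $t_1=1$, let $x_k=\Pi_C(y_k-\nabla f(y_k)/L_f)$ and

$$t_{k+1}=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad y_{k+1}=x_k+\tfrac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).\tag{3}$$

Then $f(x_k)-f(x^*)\le2L_f\|x_0-x^*\|^2/(k+1)^2$ for all $k\ge1$.

Let $q_n(s)=\mathbb P(\langle u,\nu\rangle>s)$, where $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\nu$ is a fixed unit vector.

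**Lemma 2.** For $0\le s<1$,

$$\frac{(1-s^2)^{(n-1)/2}}{\sqrt{2\pi n}}\le q_n(s)\le\exp(-ns^2/2).$$

Moreover, $q_n(s)\ge3/32$ if $s\le1/(2\sqrt n)$.

*Proof.* The case $n=1$ is immediate, so let $n\ge2$. The upper bound is [15, Lemma 2.2]. Let $b_n$ be the volume of the unit ball. The cap projects onto an $(n-1)$-dimensional ball of radius $\sqrt{1-s^2}$, so $q_n(s)\ge(1-s^2)^{(n-1)/2}b_{n-1}/(nb_n)$. Log-convexity of the Gamma function gives $b_{n-1}/b_n\ge\sqrt{n/(2\pi)}$.

Finally, $Z=\langle u,\nu\rangle^2$ has $\mathbb EZ=1/n$ and $\mathbb EZ^2\le3/n^2$. The Paley–Zygmund inequality gives $\mathbb P(Z>1/(4n))\ge3/16$, and the last claim follows by symmetry. ∎

### B. Structure of the lower-level problem

The first assumption is the setting of (2).

**Assumption 1.**

(i) The functions $f,h:\mathbb R^n\to\mathbb R$ are convex, and are $L_f$- and $L_h$-smooth with $L_f,L_h>0$. The function $\omega:\mathbb R^n\to(-\infty,\infty]$ is proper, closed and convex.

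(ii) The set $X^*$ is nonempty.

(iii) The set $S$ is $\alpha$-weakly sharp: $\bar h(x)-\bar h^*\ge\alpha\,d(x)$ for all $x$, where $\alpha>0$.

**Assumption 2.** A lower-level oracle call at $x$ returns a vector $G(x)$ with $\|G(x)-\nabla h(x)\|\le\delta$. The error may vary between calls and may depend on the entire past.

The next lemma shows that all the sharpness comes from $\omega$ plus a linear term. Constancy of the gradient on $S$ is due to Mangasarian [16]. When $\omega$ is an indicator function, the linearized sharpness inequality goes back to Burke and Ferris [17].

**Lemma 3.** Let Assumption 1 hold. Fix $x^\circ\in S$, put $g=\nabla h(x^\circ)$, and define

$$\varphi(x)=h(x)-h(x^\circ)-\langle g,x-x^\circ\rangle,\qquad \psi(x)=\omega(x)-\omega(x^\circ)+\langle g,x-x^\circ\rangle.$$

Then $\varphi$ and $\psi$ are nonnegative and vanish on $S$. Moreover, $\nabla h=g$ on $S$, and $\psi(x)\ge\alpha\,d(x)$ for all $x$.

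*Proof.* Convexity gives $\varphi\ge0$, and the optimality condition $-g\in\partial\omega(x^\circ)$ gives $\psi\ge0$. Since $\varphi+\psi=\bar h-\bar h^*$, both functions vanish on $S$. Every point of $S$ therefore minimizes $\varphi$, so $\nabla\varphi=\nabla h-g=0$ there.

Let $x\in\operatorname{dom}\omega$, $\hat x=\Pi_S(x)$ and $x_s=\hat x+s(x-\hat x)$ for $s\in(0,1]$. Then $d(x_s)=s\,d(x)$, so

$$\alpha s\,d(x)\le\varphi(x_s)+\psi(x_s)\le\tfrac12L_hs^2d(x)^2+s\psi(x).$$

Divide by $s$ and let $s\downarrow0$. ∎

We also need the mechanism behind finite termination of the proximal point method [18].

**Lemma 4.** Let Assumption 1 hold, and let $y=T_t(z,p)$ and $w=z-t(p-g)$. Then $y=\operatorname{prox}_{t\psi}[w]$, and the following hold.

(i) $d(y)\le(d(w)-t\alpha)_+$.

(ii) If $y\in S$, and in particular if $d(w)\le t\alpha$, then $y=\Pi_S(w)$.

*Proof.* The objectives defining $T_t(z,p)$ and $\operatorname{prox}_{t\psi}[w]$ differ by a constant.

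(i) Suppose $d(y)>0$. Let $\hat y=\Pi_S(y)$ and $\nu=(y-\hat y)/d(y)$. Lemmas 1 and 3 give $t\alpha\,d(y)\le t\psi(y)\le\langle w-y,y-\hat y\rangle$, so $\langle\nu,w-y\rangle\ge t\alpha$. Since $\langle\nu,\Pi_S(w)-\hat y\rangle\le0$,

$$d(w)\ge\langle\nu,w-\Pi_S(w)\rangle\ge\langle\nu,w-\hat y\rangle\ge t\alpha+d(y).$$

(ii) Since $\psi=0$ on $S$, a proximal point that lies in $S$ minimizes $\|\cdot-w\|$ over $S$. ∎

## III. The algorithm

By Lemma 4, a long proximal step along $g$ is a projection onto $S$. A step along $p=g+e$ projects the wrong point, $z-te$. However, only the component $P_{V_S}e$ affects that projection, and one short step from a *relative interior* point of $S$ reveals this component exactly.

The method therefore finds a point of $S$, moves into the relative interior, and cancels the error. It then runs FISTA on $f$ over $S$. The way we enlarge an affine hull one dimension at a time is in the spirit of [19], where an exact linear optimization oracle is available. Here every query is distorted by the unknown $e$.

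Besides $L_f$ and $L_h$, the method uses a scalar $\rho$ with

$$\delta<\rho<\alpha-\delta.\tag{4}$$

The choice $\rho=\alpha/2$ is admissible for every $\delta<\alpha/2$.

The first phase uses Tseng's form of the accelerated method [20] with scheduled restarts (see [21]). Let $a_k=k/(2L_h)$ and $A_k=k(k+1)/(4L_h)$, so that $A_k=A_{k-1}+a_k$. The routine $\mathrm{APG}(x,N)$ sets $\bar x_0=z_0=x$, computes

$$\bar y_k=\frac{A_{k-1}\bar x_{k-1}+a_kz_{k-1}}{A_k},\qquad z_k=T_{a_k}(z_{k-1},G(\bar y_k)),\qquad \bar x_k=\frac{A_{k-1}\bar x_{k-1}+a_kz_k}{A_k}$$

for $k=1,\dots,N$, and returns $\bar x_N$.

---

**Algorithm 1: Calibrated Accelerated Proximal Method (C-APM)**

**Input:** $x_0\in\mathbb R^n$, $\rho$ satisfying (4), and integers $Q\ge0$, $K\ge1$.

*Phase I: reach $S$.*

1. Set $\gamma:=1/L_h$ and $j:=5$.
2. Set $x:=x_0$. For $N=2^j,2^{j-1},\dots,2^5$, set $x:=\mathrm{APG}(x,N)$.
3. Repeat 16 times: $x:=T_\gamma(x,G(x))$.
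4. Set $c:=T_\gamma(x,G(x))$. If $\|c-x\|>\gamma\rho$, increase $j$ by one and go to step 2.

*Phase II: calibrate.*

5. Set $p:=G(c)$, $V:=\{0\}$ and $r:=1$.
6. For $i=1,\dots,Q$:
   - Choose a unit vector $u_i$, called a probe.
   - Set $y:=T_{r/(2\rho)}(c,\,p-\rho u_i)$ and $\ell:=\|(I-P_V)(y-c)\|$.
   - If $\ell>0$, set $V:=V+\operatorname{span}\{y-c\}$, then $c:=(c+y)/2$ and $r:=\ell/4$.
7. With $t:=r/\rho$, set $\hat p:=p+(T_t(c,p)-c)/t$.

*Phase III: minimize $f$.*

8. Set $y_1:=x_0$ and $t_1:=1$. For $k=1,\dots,K$:
   - Set $w_k:=y_k-\nabla f(y_k)/L_f$ and $\lambda_k:=1+\|w_k-c\|/\rho$.
   - Set $x_k:=T_{\lambda_k}(w_k,\hat p)$, and update $t_{k+1}$ and $y_{k+1}$ by (3).

**Return:** $x_K$.

---

Assumptions 1 and 2 and condition (4) hold for the rest of this section. Write $\hat d(x)=L_h\,d(x)/\alpha$.

**Lemma 5.** The output of $\mathrm{APG}(x,N)$ satisfies $\hat d(\bar x_N)\le4\hat d(x)^2/N^2+N/8$.

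*Proof.* Fix $k$, and let $u=\Pi_S(z_{k-1})$ and $s=\|z_k-u\|$. By Lemma 4, $z_k=\operatorname{prox}_{a_k\psi}[z_{k-1}-a_k(\nabla\varphi(\bar y_k)+e_k)]$ with $\|e_k\|\le\delta$. Lemma 1(i) and $\psi(u)=0$ give

$$\begin{aligned}a_k\psi(z_k)+a_k\langle\nabla\varphi(\bar y_k),z_k-u\rangle&\le\langle z_{k-1}-z_k,z_k-u\rangle+a_k\delta s\\&=\tfrac12d(z_{k-1})^2-\tfrac12s^2-\tfrac12\|z_k-z_{k-1}\|^2+a_k\delta s.\end{aligned}\tag{5}$$

Let $l$ be the linearization of $\varphi$ at $\bar y_k$. Then $l\le\varphi$, so $l(u)\le0$. We also have $\bar x_k-\bar y_k=a_k(z_k-z_{k-1})/A_k$ and $L_ha_k^2\le A_k$. Smoothness therefore gives

$$\begin{aligned}A_k\varphi(\bar x_k)&\le A_{k-1}l(\bar x_{k-1})+a_kl(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\&\le A_{k-1}\varphi(\bar x_{k-1})+a_k\langle\nabla\varphi(\bar y_k),z_k-u\rangle+\tfrac12\|z_k-z_{k-1}\|^2.\end{aligned}\tag{6}$$

Write $s=d(z_k)+b$ with $b\ge0$. From $s^2\ge d(z_k)^2+b^2$ and $a_k\delta b-\frac12b^2\le\frac12a_k^2\delta^2$, we get

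$$-\tfrac12s^2+a_k\delta s\le-\tfrac12d(z_k)^2+a_k\delta\,d(z_k)+\tfrac12a_k^2\delta^2.\tag{7}$$

Put $E_k=A_k\varphi(\bar x_k)+\frac12d(z_k)^2\ge0$. Combining (5)–(7) with $\psi\ge\alpha d$ yields

$$E_k+(\alpha-\delta)a_kd(z_k)\le E_{k-1}+\tfrac12a_k^2\delta^2.$$

Sum over $k$. Since $\bar x_N=\sum_ka_kz_k/A_N$, the function $d$ is convex, $\sum_ka_k^2\le a_NA_N$ and $\delta<\alpha/2$, we obtain

$$\tfrac\alpha2A_Nd(\bar x_N)\le\tfrac12d(x)^2+\tfrac{\alpha^2}8a_NA_N.$$

Substituting $a_N=N/(2L_h)$ and $A_N\ge N^2/(4L_h)$ finishes the proof. ∎

**Lemma 6.** Phase I stops with $c\in S$. It makes at most $N_h-1$ oracle calls and as many proximal steps, where

$$N_h\triangleq\max\Big\{128,\ 46\sqrt{L_h\,d(x_0)/\alpha}\Big\}.$$

*Proof.* The map $I-\gamma\nabla\varphi$ is nonexpansive by co-coercivity, and it fixes every point of $S$. Hence $d(x-\gamma(G(x)-g))\le d(x)+\gamma\delta$, and Lemma 4(i) gives

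$$d\big(T_\gamma(x,G(x))\big)\le\big(d(x)-\gamma(\alpha-\delta)\big)_+.\tag{8}$$

If $c\notin S$ in step 4, then (8) implies $\|c-x\|\ge d(x)-d(c)\ge\gamma(\alpha-\delta)>\gamma\rho$. So the phase can stop only with $c\in S$.

Let $J\ge5$ be the smallest integer with $4^J\ge32\hat d(x_0)$, and consider round $j=J$. If $N\ge32$ and $\hat d(x)\le N^2/32$, Lemma 5 gives

$$\hat d(\mathrm{APG}(x,N))\le N^2/256+N/8\le(N/2)^2/32.$$

By induction, step 2 ends with $\hat d(x)\le8$. By (8), each repetition in step 3 reduces $\hat d$ to at most $(\hat d-1/2)_+$, so step 3 ends with $x\in S$. Lemma 4(ii) then gives $c=\Pi_S(x-\gamma(G(x)-g))$. Thus $\|c-x\|\le\gamma\delta$, and the phase stops.

Round $j$ makes $2^{j+1}-15$ calls, so the total is less than $2^{J+2}-1$. Minimality of $J$ gives $2^{J+2}\le\max\{128,\,8(32\hat d(x_0))^{1/2}\}\le N_h$. ∎

Since $c\in S$ in step 5, Lemma 3 shows that $e\triangleq p-g$ satisfies $\|e\|\le\delta$. This is the only oracle error that enters the next two lemmas.

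**Lemma 7.** The following hold throughout step 6.

(i) We have $c+v\in S$ for all $v\in V$ with $\|v\|\le r$. In particular, $V\subseteq V_S$.

(ii) If $V\ne V_S$, there is a unit vector $\nu$, determined by $S$, $c$ and $V$, such that any probe $u$ with $\langle u,\nu\rangle>\delta/\rho$ increases $\dim V$.

*Proof.* Claim (i) holds initially. Suppose it holds before a probe $u$. Put $t=r/(2\rho)$ and $w=c+t(\rho u-e)$. By (4), $\|w-c\|\le t(\rho+\delta)\le\min\{t\alpha,r\}$. Lemma 4(ii) gives

$$y=\Pi_S(w),\qquad\|y-c\|\le\|w-c\|\le r.\tag{9}$$

(i) Only the case $\ell>0$ needs proof. Write $y-c=b+\ell\zeta$, where $b\in V$ and $\zeta$ is a unit vector orthogonal to $V$. A point of the new ball has the form

$$x=\tfrac12(c+y)+v+s\zeta,\qquad v\in V,\quad\|v\|^2+s^2\le\ell^2/16.$$

Set $\lambda=\frac12+s/\ell\in[\frac14,\frac34]$ and $v'=v-(s/\ell)b\in V$. Then

$$x=\lambda y+(1-\lambda)\Big(c+\frac{v'}{1-\lambda}\Big).$$

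By the Cauchy–Schwarz inequality and (9),

$$\|v'\|\le\frac{\ell\|v\|+|s|\,\|b\|}{\ell}\le\frac{\|y-c\|}4\le(1-\lambda)r.$$

So $x$ is a convex combination of two points of $S$.

(ii) Fix once and for all a finite list of points of $S$ with the same affine hull as $S$. Let $x$ be the first of them outside $c+V$. Put $\xi=(I-P_V)(x-c)\ne0$ and $\nu=\xi/\|\xi\|$.

Suppose that $\langle u,\nu\rangle>\delta/\rho$ but $y\in c+V$. The unique point of $c+V$ nearest to $w$ is $c+P_V(w-c)$, and it lies in $S$ by (i) and (9). It must therefore equal $y$. Hence $w-y=t(I-P_V)(\rho u-e)$, and

$$\langle w-y,x-y\rangle=t\|\xi\|\langle\rho u-e,\nu\rangle>0.$$

This contradicts $y=\Pi_S(w)$. ∎

**Lemma 8.** Let $c$, $V$ and $\hat p$ be as at the end of Phase II. For any $z\in\mathbb R^n$ and $\lambda>\|z-c\|/\rho$, we have $T_\lambda(z,\hat p)\in S$. If $V=V_S$ or $\delta=0$, then

$$T_\lambda(z,\hat p)=\Pi_S(z).$$

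*Proof.* In step 7, put $w=c-te$. Since $d(w)\le t\delta$, Lemma 4(ii) gives $T_t(c,p)=\Pi_S(w)$. Therefore

$$\hat e\triangleq\hat p-g=\frac{\Pi_S(w)-w}{t},\qquad\|\hat e\|\le\delta.$$

It follows that $d(z-\lambda\hat e)\le\|z-c\|+\lambda\delta<\lambda\alpha$. Applying Lemma 4(ii) again gives $T_\lambda(z,\hat p)=\Pi_S(z-\lambda\hat e)\in S$.

If $\delta=0$, then $\hat e=0$. If $V=V_S$, then $S\subseteq c+V$. The point of $c+V$ nearest to $w$ is $c-tP_Ve$, and it lies in $S$ by Lemma 7(i), because $t\delta\le r$. So $\Pi_S(w)=c-tP_Ve$ and $\hat e=(I-P_V)e$.

In both cases $\hat e$ is orthogonal to $V_S$. Thus $\|x-z+\lambda\hat e\|^2-\|x-z\|^2$ is constant for $x\in S$, and $\Pi_S(z-\lambda\hat e)=\Pi_S(z)$. ∎

## IV. Main result

**Theorem 1.** Let Assumptions 1 and 2 hold with $\delta<\alpha/2$, and run Algorithm 1 with $\rho$ satisfying (4).

(i) [Oracle calls] The method uses at most $N_h=\max\{128,\,46\sqrt{L_h\,d(x_0)/\alpha}\}$ inexact gradients of $h$, at most $N_h+Q+K$ proximal steps, and $K$ gradients of $f$.

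(ii) [Exact feasibility] For every choice of probes, $\bar h(x_k)=\bar h^*$ for $k=1,\dots,K$.

(iii) [Suboptimality bounds] The inequalities

$$0\le f(x_k)-f^*\le\frac{2L_f\operatorname{dist}^2(x_0,X^*)}{(k+1)^2},\qquad k=1,\dots,K,\tag{10}$$

hold in each of the following cases.

- (a) They hold if $\delta=0$, already with $Q=0$.
- (b) For $\beta\in(0,1)$, they hold with probability at least $1-\beta$ if the probes are independent and uniform on the unit sphere and
$$Q\ge\frac{2m+8\ln(1/\beta)}{q_n(\delta/\rho)}.\tag{11}$$
- (c) They hold if $\delta<\rho/\sqrt n$, the probes cycle through the $2n$ signed coordinate vectors, and $Q\ge2nm$.

*Proof.* Part (i) follows from Lemma 6, since Phase II makes one oracle call and $Q+1$ proximal steps. Part (ii) follows from Lemma 8.

If $\delta=0$, or if Phase II ends with $V=V_S$, Lemma 8 gives $x_k=\Pi_S(w_k)$ for all $k$. Then Lemma 1(ii) with $x^*=\Pi_{X^*}(x_0)$ yields (10). This proves (a). It remains to show that $V=V_S$ in the other two cases.

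(b) Let $\nu_i$ be the vector of Lemma 7(ii) just before probe $i$, or a fixed unit vector if $V=V_S$ already. Given the past, the event $\{\langle u_i,\nu_i\rangle>\delta/\rho\}$ has probability exactly $q=q_n(\delta/\rho)$. The number $B$ of these events that occur is therefore binomial with mean $Qq$. By Lemma 7, $B\ge m$ implies $V=V_S$. The Chernoff bound and (11) give

$$\mathbb P(B<m)\le\mathbb P(B\le Qq/2)\le\exp(-Qq/8)\le\beta.$$

(c) Every unit vector has inner product at least $1/\sqrt n$ with some signed coordinate vector. A probe that does not increase $\dim V$ leaves $c$, $V$ and $r$ unchanged. By Lemma 7(ii), each cycle of $2n$ probes thus increases $\dim V$ until $V=V_S$. ∎

**Remark 1 (Complexity guarantees).** With exact gradients, the total cost of accuracy $\epsilon$ is

$$\mathcal O\Big(1+\sqrt{L_h\,d(x_0)/\alpha}+D\sqrt{L_f/\epsilon}\Big).$$

The complexity implied by (2) contains $D\sqrt{L_h\|\nabla f(x^*)\|/(\alpha\epsilon)}$ in place of the middle term, which here does not depend on $\epsilon$. If $\delta\le\alpha/(4\sqrt n)$ and $\rho=\alpha/2$, Lemma 2 shows that $Q=\mathcal O(n+\ln(1/\beta))$ extra proximal steps suffice. For every $\delta<\alpha/2$, both gradient counts are independent of $n$, and $Q$ is independent of $\epsilon$.

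**Remark 2 (Unknown sharpness).** When $\delta=0$, no knowledge of $\alpha$ is needed. The proof of Lemma 6 remains valid if step 4 stops when $c=x$, and we may take $\hat p=G(c)=g$. By Lemma 4, $x_k\in S$ if and only if $T_1(x_k,g)=x_k$, and in that case $x_k=\Pi_S(w_k)$. Start Phase III with any $\rho_0>0$. Whenever this test fails, halve $\rho$ and recompute $x_k$. The test cannot fail once $\rho\le\alpha$, so it fails at most $\lceil\log_2(\rho_0/\alpha)\rceil_+$ times in the whole run.

The $\mathcal O(D\sqrt{L_f/\epsilon})$ count for $\nabla f$ is optimal in high dimension, because $h=\omega=0$ gives single-level smooth minimization [22]. We now turn to the other resources.

In the lower bounds, a method starts from $x_0=0$ and knows $f$ and all constants. It accesses $h$ only through $G$. It accesses $\omega$ only through *$\omega$-calls*, each of which returns $\omega(z)$ and $\operatorname{prox}_{t\omega}[z]$ for a chosen pair $(z,t)$. Put

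$$\operatorname{err}(x)=\max\{f(x)-f^*,\ (\bar h(x)-\bar h^*)/\alpha\},$$

and let $\hat x$ denote the output.

**Theorem 2.** The following hold for instances satisfying Assumptions 1 and 2 with $D\le1$.

(i) [Error threshold] If $\delta\ge\alpha/2$, no randomized method achieves $\operatorname{err}(\hat x)<1/2$ with probability above $1/2$ on every instance, however many calls it makes.

(ii) [Proximal steps] Let $\delta>0$, $n\ge2$, $s=\delta/(\alpha+\delta)$ and $0<\tau\le s$. For every randomized method with at most $Q$ $\omega$-calls, there is an instance on which

$$\mathbb P\big(\operatorname{err}(\hat x)<\tau/2\big)\le(Q+1)\exp\big(-(n-1)(s-\tau)^2/2\big).$$

(iii) [Lower-level gradients] Let $\delta=0$. Let $N$ be an integer with $1\le N\le\sqrt{L_h/(48\alpha)}$, and let $n\ge3N+Q+1$. For every deterministic method with at most $N$ gradient calls for $h$ and at most $Q$ $\omega$-calls, there is an instance with $d(x_0)=1$ and $\operatorname{err}(\hat x)>1/3$.

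*Proof.* (i) Take $n=1$ and $f(x)=-x$, and let $\omega$ be the indicator of $[0,1]$. Both $h=0$ and $h(x)=\alpha x$ give $\alpha$-weakly sharp problems, and $G\equiv\alpha/2$ is a valid oracle for both. Success requires $\hat x>1/2$ in the first problem and $\hat x<1/2$ in the second.

(ii) Let $R=\alpha+\delta$ and $v=(\sqrt{1-\tau^2}\,v',\tau)$, where $v'$ is a unit vector in $\mathbb R^{n-1}$. With $x^{(n)}$ denoting the last coordinate, define

$$f(x)=-x^{(n)},\qquad h(x)=-\delta\langle v,x\rangle,\qquad\omega(x)=\min_{0\le\lambda\le1}\{\delta\lambda+R\|x-\lambda v\|\},\qquad G\equiv0.$$

The function $\omega$ is finite and convex, and

$$\bar h(x)=\min_{0\le\lambda\le1}\{R\|x-\lambda v\|-\delta\langle v,x-\lambda v\rangle\}\ge\alpha\operatorname{dist}(x,[0,v]).$$

Moreover, $\bar h=0$ on the segment $[0,v]$. So $S=[0,v]$ is $\alpha$-weakly sharp, $X^*=\{v\}$ and $f^*=-\tau$.

Call $z$ *blind* if $\langle z,v\rangle\le s\|z\|$. We claim that an $\omega$-call at a blind point has the same answer as for $\omega_0=R\|\cdot\|$. Clearly $\omega\le\omega_0$. If $p$ is blind and $\|p\|\le R$, then $\langle p,v\rangle\le\delta$, and so

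$$\omega(x)\ge\min_{0\le\lambda\le1}\{\delta\lambda+\langle p,x-\lambda v\rangle\}\ge\langle p,x\rangle\quad\text{for all }x.\tag{12}$$

Let $z$ be blind. Taking $p=Rz/\|z\|$, or $p=0$ if $z=0$, gives $\omega(z)=\omega_0(z)$. Next let $y=\operatorname{prox}_{t\omega_0}[z]$ and $p=(z-y)/t$. This $p$ is a nonnegative multiple of $z$, with $\|p\|\le R$ and $\langle p,y\rangle=\omega_0(y)\ge\omega(y)$. By (12), $p\in\partial\omega(y)$, so $y=\operatorname{prox}_{t\omega}[z]$. This proves the claim.

A blind point $x$ satisfies $\bar h(x)=R\|x\|-\delta\langle v,x\rangle\ge\alpha\|x\|$ and $f(x)-f^*\ge\tau-\|x\|$. Hence $\operatorname{err}(x)\ge\tau/2$.

Now draw $v'$ uniformly, and run the method against $G\equiv0$ and $\omega_0$. Its $\omega$-queries and its output are at most $Q+1$ points, all independent of $v'$. A point $x=(x',x^{(n)})$ that is not blind satisfies $\langle x',v'\rangle>(s-\tau)\|x'\|$. This has probability at most $q_{n-1}(s-\tau)$. If all these points are blind, the run on the true instance is identical and has $\operatorname{err}(\hat x)\ge\tau/2$. Lemma 2 and a union bound prove the inequality on average over $v'$, and hence for some $v'$.

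(iii) We adapt the classical chain quadratic and resisting oracle [22], [23]. Let

$$\theta=1-\frac1{2N},\qquad\mu=\frac{L_h(1-\theta)^2}{4\theta}\ge\frac{L_h}{16N^2}\ge3\alpha.$$

For orthonormal vectors $v_1,\dots,v_{2N}$, put $x^*=b\sum_{i=1}^{2N}\theta^iv_i$, where $b>0$ makes $\|x^*\|=1$. With $\xi_0=b$ and $\xi_i=\langle v_i,x\rangle$, define $f=0$ and

$$h(x)=\frac{L_h}8\Big[\sum_{i=1}^{2N}(\xi_i-\xi_{i-1})^2+(1-\theta)\xi_{2N}^2\Big],\qquad\omega(x)=\frac\mu2\|x\|^2-\frac\mu2\Big(\frac13-\|x-x^*\|\Big)_+^2.$$

The function $h$ is convex and $L_h$-smooth, and $\nabla h(x^*)=\frac{L_h}4(2-\theta-\theta^{-1})x^*=-\mu x^*$. Up to a constant, $\omega(x)=\mu\langle x^*,x\rangle+\chi(\|x-x^*\|)$, where $\chi'(t)=\mu\max\{1/3,t\}$. Hence $\omega$ is convex, and

$$\bar h(x)-\bar h(x^*)\ge\tfrac\mu3\|x-x^*\|\ge\alpha\|x-x^*\|.$$

Since $\theta^N\ge1/2$, every point orthogonal to $v_{N+1},\dots,v_{2N}$ has distance at least $\theta^N/\sqrt{1+\theta^{2N}}\ge1/\sqrt5>1/3$ from $x^*$.

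Answer all $\omega$-calls as for $\frac\mu2\|\cdot\|^2$. At the $j$-th gradient call, choose $v_j$ orthogonal to the earlier $v_i$ and to all points submitted so far, including the current one. After the output is declared, choose the remaining vectors in the same way, also orthogonal to $\hat x$. The bound on $n$ makes this possible.

At the $j$-th gradient query, $\xi_i=0$ for all $i\ge j$, so the gradient is determined by $v_1,\dots,v_j$. Every $\omega$-query $z$ and its answer $z/(1+t\mu)$ are orthogonal to $v_{N+1},\dots,v_{2N}$. Near such points $\omega=\frac\mu2\|\cdot\|^2$, so all answers are correct. Finally, $\operatorname{err}(\hat x)\ge\|\hat x-x^*\|>1/3$. ∎

**Remark 3 (The price of errors).** Fix $L_f$ and $L_h/\alpha$, let $D\le1$, and ask for $\operatorname{err}(\hat x)\le1/n$ with probability $1/2$. Let $n\to\infty$ with $\delta/\alpha\to0$ and $n\delta^2/(\alpha^2\ln n)\to\infty$. Apply Theorem 1 with $\rho=\alpha-2\delta$ together with Lemma 2, and Theorem 2(ii) with $\tau=3/n$. They show that the optimal number of $\omega$-calls is

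$$\exp\Big(\big(\tfrac12+o(1)\big)\frac{n\delta^2}{\alpha^2}\Big).$$

The instance in part (ii) with $\tau=s$ has two further consequences for every $\delta>0$. First, all points on the last coordinate axis are blind. R-APM with $G$ in place of $\nabla h$ never leaves this axis, so its error stays at least $\delta/(2(\alpha+\delta))$ for every $\eta$ and $K$. Second, a deterministic method needs at least $n-2$ $\omega$-calls to go below this level. Otherwise $v'$ can be chosen orthogonal to the first $n-1$ coordinates of all its $\omega$-queries and of its output.

The tolerance to errors of fixed size also settles how the sample size depends on $\epsilon$ when the lower level is stochastic.

**Proposition 1.** Let Assumption 1 hold. Suppose each lower-level call returns a fresh unbiased estimate of $\nabla h(x)$ with mean squared error at most $\sigma^2$, where $\sigma>0$ and $\alpha$ are known.

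(i) [Upper bound] Let $\beta\in(0,1/2)$. Algorithm 1 can be implemented with $Q=\mathcal O(n+\ln(1/\beta))$ so that the following holds with probability at least $1-\beta$. All of $x_1,\dots,x_K$ lie in $S$, the bounds (10) hold, and the number of samples, for any $K$, is

$$\mathcal O\Big(\Big(1+\frac{\sigma^2}{\alpha^2}\Big)N_h\ln\frac{N_h}\beta+\frac{n\sigma^2}{\alpha^2}\ln\frac1\beta\Big).$$

(ii) [Lower bound] Let $n-1\ge32\ln(4Q+4)$. Suppose a method with at most $M$ samples and $Q$ $\omega$-calls achieves $\operatorname{err}(\hat x)\le1/(2\sqrt n)$ with probability at least $1/2$ on every instance with $D\le1$. Then

$$M\ge\frac{(n-1)\sigma^2}{128\,\alpha^2\ln(4Q+4)}.$$

*Proof.* (i) We use the median-of-means device of [22]. Given a tolerance $\delta'$ and a failure probability $\beta'$, form $\lceil8\ln(1/\beta')\rceil$ averages of $\lceil36\sigma^2/\delta'^2\rceil$ samples each. By Chebyshev's inequality, each average is within $\delta'/3$ of $\nabla h(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close with probability at least $1-\beta'$. On that event, some average is within $2\delta'/3$ of more than half of the averages, and any such average is within $\delta'$ of $\nabla h(x)$. Return such an average as $G(x)$, or an arbitrary one if none exists.

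Take $\rho=\alpha/2$. For the $i$-th call of Phase I, use $\delta'=\alpha/4$ and $\beta'=\beta/(8i^2)$. For step 5, use $\delta'=\alpha/(4\sqrt n)$ and $\beta'=\beta/4$. These failure probabilities sum to less than $\beta/2$. If no estimate fails, Lemma 6 applies with $\delta=\alpha/4$, and Lemmas 7 and 8 apply with $\delta=\alpha/(4\sqrt n)$. By Lemma 2 and the proof of Theorem 1(iii)(b), $Q=\lceil\frac{32}3(2n+8\ln(2/\beta))\rceil$ probes fail with probability at most $\beta/2$. Adding up the samples gives the bound.

(ii) Use the instances of Theorem 2(ii) with $\delta=\alpha\sqrt{32\ln(4Q+4)/(n-1)}\le\alpha$ and $\tau=\delta/(4\alpha)$. Then $\tau/2>1/(2\sqrt n)$ and $s-\tau\ge\delta/(4\alpha)$, so the probability bound there is at most $1/4$.

Let a sample equal $\nabla h/\zeta$ with probability $\zeta=\delta^2/(\delta^2+\sigma^2)$, and zero otherwise. It is unbiased and has mean squared error $\sigma^2$. Except with probability at most $M\zeta$, all samples are zero and the run coincides with the run for $G\equiv0$. Hence $1/2\le1/4+M\zeta$, which gives $M\ge\sigma^2/(4\delta^2)$. ∎

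## V. Illustrative example

The calibration can be followed by hand. Let $\omega$ be the indicator of $[0,1]^2$, let $h(x)=x^{(2)}$, and let $f(x)=\frac12\|x-(\frac12,1)\|^2$. Then $S=[0,1]\times\{0\}$, $\alpha=1$ and $x^*=(\frac12,0)$. Suppose the oracle always returns $G=(\frac14,1)$, so that $\delta=\frac14$.

For every $\eta\le\frac12$, which is the range allowed in (2), R-APM converges to the minimizer of $\langle G,x\rangle+\eta f(x)$ over the square. This point is the origin, and its suboptimality is $\frac18$.

Now run Algorithm 1 with $x_0=0$, $\rho=\frac12$ and the single probe $u_1=(1,0)$. Phase I returns $c=0$. The probe gives $y=(\frac14,0)$, so $V=V_S$, $c=(\frac18,0)$ and $r=\frac1{16}$. Step 7 has $t=\frac18$ and $T_t(c,p)=(\frac3{32},0)$. Therefore

$$\hat p=(\tfrac14,1)+8\,(-\tfrac1{32},0)=(0,1)=\nabla h.$$

The bias has been removed without another gradient call, and Phase III with $L_f=1$ gives $x_1=x^*$.

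## VI. Conclusions and future work

Under weak sharpness, finitely many inexact gradients determine the exact projection onto the lower-level solution set. The bilevel problem can then be solved with feasible iterates at the single-level rate. This is possible precisely when the gradient error is below $\alpha/2$, and large errors necessarily cost exponentially many proximal steps in $n\delta^2/\alpha^2$.

The analysis assumes exact arithmetic, exact proximal steps and exact upper-level gradients. The radius $r$ in Phase II can become very small, so a finite-precision version needs further work. Unlike R-APM, the method treats the two levels in sequence. It also remains open whether randomized methods need $\Omega(n)$ proximal steps when $0<\delta\le\alpha/\sqrt n$.

## References

[1] S. Samadi, D. Burbano, and F. Yousefian, "Achieving optimal complexity guarantees for a class of bilevel convex optimization problems," *American Control Conference*, 2024; arXiv:2310.12247.

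[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[3] P. Chen, X. Shi, R. Jiang, and J. Wang, "Penalty-based methods for simple bilevel optimization under Hölderian error bounds," arXiv:2402.02155, 2024.

[4] J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari, "An accelerated gradient method for convex smooth simple bilevel optimization," arXiv:2402.08097, 2024.

[5] J. Wang, X. Shi, and R. Jiang, "Near-optimal convex simple bilevel optimization with a bisection method," arXiv:2402.05415, 2024.

[6] H. Zhang, L. Chen, J. Xu, and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems," arXiv:2409.06530, 2024.

[7] R. Jiang, X. Shi, W. Song, and J. Wang, "Value-function root-finding algorithms for composite convex simple bilevel optimization," arXiv:2409.08948.

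[8] S. Samadi, D. Burbano, and F. Yousefian, "On iteratively regularized first-order methods for simple bilevel optimization," arXiv:2504.08079.

[9] W. Song, X. Shi, and R. Jiang, "Sharp regularization bounds for simple bilevel optimization: A value function approach," arXiv:2612.28016, 2026.

[10] J. Cao, R. Jiang, N. Abolfazli, E. Yazdandoost Hamedani, and A. Mokhtari, "Projection-free methods for stochastic simple bilevel optimization with convex lower-level problem," *NeurIPS*, 2023.

[11] A. Nedić and D. P. Bertsekas, "The effect of deterministic noise in subgradient methods," *Math. Program.*, vol. 125, 2010.

[12] A. Pătraşcu and P. Irofti, "Finite convergence of the inexact proximal gradient method to sharp minima," preprint, Optimization Online.

[13] A. Shapiro and T. Homem-de-Mello, "On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs," *SIAM J. Optim.*, vol. 11, 2000.

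[14] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[15] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[16] O. L. Mangasarian, "A simple characterization of solution sets of convex programs," *Oper. Res. Lett.*, vol. 7, 1988.

[17] J. V. Burke and M. C. Ferris, "Weak sharp minima in mathematical programming," *SIAM J. Control Optim.*, vol. 31, 1993.

[18] M. C. Ferris, "Finite termination of the proximal point algorithm," *Math. Program.*, vol. 50, 1991.

[19] J. Edmonds, L. Lovász, and W. R. Pulleyblank, "Brick decompositions and the matching rank of graphs," *Combinatorica*, vol. 2, 1982.

[20] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[21] V. Roulet and A. d'Aspremont, "Sharpness, restart, and acceleration," *SIAM J. Optim.*, vol. 30, 2020.

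[22] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
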